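# Accretive and nonexpansive operators without reflexivity: convergence after renorming, and the obstruction $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an equivalent norm on every separable real Banach space $E$ under which the resolvents of each $m$-accretive operator with a zero converge strongly at infinity. If $E^*$ is separable, the norm can be chosen so that the Mann iterates of every nonexpansive mapping $T:E\to E$ with a fixed point converge weakly, for weights bounded away from $0$ and $1$. The same holds for the composite forward-backward algorithm with averaged forward steps and slowly varying step sizes, provided a common solution exists. Accretivity and nonexpansiveness refer to the new norm. In the other direction, weak convergence of the Mann iteration fails in every Banach space containing $\ell_1$, under every equivalent norm. Thus a separable Banach lattice can be renormed to satisfy the weak convergence theorem if and only if it does not contain $\ell_1$.

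**Keywords:** Accretive operator, nonexpansive operator, nonreflexive space, renorming, zero point.

**2020 MSC:** 47H06, 47H09, 47J25, 46B03.

## 1. Introduction and preliminaries

Let $E$ be a real Banach space, $B$ an $m$-accretive operator, $A:E\to E$ an accretive operator and $T:E\to E$ a nonexpansive mapping. To find a point of $\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$, Zhao [22] studied the composite algorithm
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T(I+r_nB)^{-1}(x_n-r_nAx_n).\tag{1.1}$$
It contains the Mann iteration and the relaxed proximal point and forward-backward algorithms. Zhao proved weak convergence when $E$ is uniformly convex and 2-uniformly smooth and $A$ is inverse strongly accretive. See [11, 14, 17, 18] for earlier theorems of this kind. Strong convergence is usually obtained instead from the path $(I+\lambda B)^{-1}x$, $\lambda\to\infty$, which converges in Hilbert spaces [5] and in uniformly smooth spaces [19].

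These theorems take their candidate for the limit from weak compactness, and without it the iterates can leave the space. On $c_0$ the isometry $Tx=(x_1,x_1,x_2,\dots)$ fixes $0$, but the iterates of $(I+T)/2$ from the first unit vector tend coordinatewise to $(1,1,1,\dots)$. We ask which Banach spaces admit an equivalent norm for which the convergence theorems hold. Our answers are as follows.

* If $E^*$ is separable, then (1.1) converges weakly under a suitable norm (Theorem 2.5).
* If $E$ contains $\ell_1$, then no norm has this property (Theorem 2.6).
* On every separable space, including $L_1[0,1]$ and $C[0,1]$, there is a norm under which resolvent paths and Halpern iterations converge strongly (Theorem 3.2 and Corollary 3.3).

In the positive results a solution is assumed to exist, and the nonexpansive mappings are defined on the whole space. For (1.1) we also assume that $I-\rho A$ is nonexpansive for some $\rho>\sup r_n$, and that $r_{n+1}-r_n\to0$. The first condition follows from the hypotheses of [22], whereas the second is additional. We leave open the question of weak convergence for separable spaces that have a nonseparable dual and do not contain $\ell_1$.

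The positive results rest on Theorem 2.1, which derives the missing compactness from the operator. When $E^*$ is separable, it says that every nonexpansive $T\ne I$ with a fixed point has relatively weakly compact bounded approximate fixed point sequences.

The closest earlier work is the following. Van Dulst [9] gave every separable space a norm with Opial's property, which yields weak convergence when the iterates are already known to lie in a weakly compact set. For linear operators, Fonf, Lin and Wojtaszczyk [10] renormed the separable quasi-reflexive spaces of order one so that all contractions are mean ergodic. The renormings of $\ell_1$ in [13] and of $c_0$ in [23] concern the existence of fixed points, and [24] gives a norm on $\ell_2$ without nontrivial one-complemented subspaces of dimension at least two.

Our construction starts from van Dulst's idea and a standard smoothing [6]. As in [16], we then add a series of auxiliary norms. We use ultrapowers as in [1], and the minimal points of Beauzamy and Maurey [3]. The counterexample moves through successive coordinate planes, as does that of Genel and Lindenstrauss [12].

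Recall that $B\subset E\times E$ is *accretive* if $\|x-y\|\le\|x-y+s(u-v)\|$ for $u\in Bx$, $v\in By$ and $s>0$. It is *$m$-accretive* if, in addition, the resolvents $J^B_s=(I+sB)^{-1}$ are defined on all of $E$. They are then nonexpansive. If $T:E\to E$ is nonexpansive, then $I-T$ is $m$-accretive. In a smooth space with normalized duality mapping $\mathfrak J$, accretivity means $\langle u-v,\mathfrak J(x-y)\rangle\ge0$.

A norm $N$ is *uniformly Gâteaux differentiable* (UG) if, for each $e\in E$,
$$\sup_{N(x)=1}\big(N(x+se)+N(x-se)-2N(x)\big)=o(s)\qquad(s\downarrow0).$$
It suffices to check this for a dense set of $e$. We write $N'(x)e$ for the derivative, and put
$$\mathrm{ex}_N(u,v)=N(u)+N(v)-N(u+v)\ge0.$$

**Lemma 1.1** ([21]). *Let $\{x_n\}$ and $\{z_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n$, where the $\alpha_n$ lie in a compact subset of $(0,1)$. If $\limsup(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|x_n-z_n\|\to0$.*

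**Lemma 1.2** (James; see [8]). *Let $E$ contain an isomorphic copy of $\ell_1$, and let $\{\eta_k\}\subset(0,1)$ decrease to $0$. There is a sequence $\{u_n\}\subset E$ such that, for all $k$ and $a\in\ell_1$,*
$$(1-\eta_k)\sum_{n\ge k}|a_n|\le\Big\|\sum_{n\ge k}a_nu_n\Big\|\le\sum_{n\ge k}|a_n|.$$

**Lemma 1.3** ([20]). *Let $E$ have a UG norm, let $S:E\to E$ be nonexpansive and let $u\in E$. Suppose that the solutions of $z_t=tu+(1-t)Sz_t$ converge strongly to $z\in\mathrm{Fix}(S)$ as $t\downarrow0$. Let $\beta_n\in[0,1]$ satisfy $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. Then $x_{n+1}=\beta_nu+(1-\beta_n)Sx_n$ converges strongly to $z$.*

**Lemma 1.4.** *Let $N$ be a UG norm, $e\in E$ and $\eta>0$. There is $\delta>0$ such that $|N'(u)e-N'(v)e|\le\eta$ whenever $N(u),N(v)\ge1/2$ and $\mathrm{ex}_N(u,v)\le\delta$.*

*Proof.* Choose $s>0$ such that $N(x\pm se)\le N(x)\pm sN'(x)e+s\eta/4$ whenever $N(x)\ge1/2$. From $N(u+v)\le N(u\pm se)+N(v\mp se)$ we get
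$$s|N'(u)e-N'(v)e|\le\mathrm{ex}_N(u,v)+s\eta/2.$$
Take $\delta=s\eta/2$. □

The next lemma says that a certain union of quadrants is hyperconvex in the sense of [2]. It is close to the gluing theorems of [15], but we prove it directly.

**Lemma 1.5.** *Let $F$ be the set of nonnegative elements of $\ell_1$ whose support is contained in some pair $\{n,n+1\}$. Every nonexpansive mapping from a subset of a metric space into $F$ has a nonexpansive extension to the whole space, with values in $F$.*

*Proof.* By Zorn's lemma it suffices to extend to one more point. So we must show that closed balls with centers $u_i\in F$ and radii $r_i$ have a common point in $F$ whenever $\|u_i-u_j\|_1\le r_i+r_j$. Since $F$ is weak* closed, we may assume that the family is finite.

Let $\rho=\max_i(\|u_i\|_1-r_i)$, attained at a center $w$ supported in $\{n,n+1\}$. If $\rho\le0$, then $0$ is a common point. Otherwise put $m_i=(\rho+\|u_i\|_1-r_i)/2$, and let $p_i,q_i$ be the coordinates of $u_i$ at $n,n+1$. For nonnegative vectors, $\|u-v\|_1=\|u\|_1+\|v\|_1-2\|u\wedge v\|_1$. Hence
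$$m_i\le\rho,\qquad m_i\le\|u_i\wedge w\|_1\le p_i+q_i,\qquad m_i+m_j\le\rho+\|u_i\wedge u_j\|_1.$$
For $0\le s\le\rho$, let $a$ have coordinates $s,\rho-s$ at $n,n+1$ and vanish elsewhere. It lies in the $i$th ball exactly when $\min(s,p_i)+\min(\rho-s,q_i)\ge m_i$, that is, when
$$m_i-q_i\le s\le\rho+p_i-m_i.$$
All these lower bounds are at most $\rho$, and all the upper bounds are nonnegative. It remains to compare them when $m_i>q_i$ and $m_j>p_j$. Then $p_i>0$ and $q_j>0$, so $u_i\wedge u_j$ is supported in $\{n,n+1\}$. Therefore $m_i+m_j\le\rho+p_j+q_i$, as required. □

## 2. Main results

**Theorem 2.1.** *Let $E$ be a separable real Banach space and $Y_0$ a separable subspace of $E^*$. There are a separable closed norming subspace $Y\supset Y_0$ of $E^*$ and an equivalent strictly convex UG norm $\|\cdot\|$ on $E$ with the following properties, where $\sigma=\sigma(E,Y)$.*

(i) *If $\{x_n\}$ is bounded and $\sigma$-convergent to $0$, then $\mathfrak Jx_n\to0$ weak\*, and $\liminf\|x_n+y\|>\liminf\|x_n\|$ for all $y\ne0$.*

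(ii) *Let $T:E\to E$ be nonexpansive for $\|\cdot\|$, with $\mathrm{Fix}(T)\ne\emptyset$ and $T\ne I$. Every bounded sequence with $\|x_n-Tx_n\|\to0$ has a subsequence that $\sigma$-converges to a point of $\mathrm{Fix}(T)$.*

*If $E^*$ is separable, one can take $\sigma$ to be the weak topology.*

In finite dimensions a Euclidean norm will do, so assume $\dim E=\infty$. We first construct the norm and prove three lemmas.

Embed $E$ in $C[0,1]$, and let $P_0=0,P_1,P_2,\dots$ be the projections of a Schauder basis of $C[0,1]$. The equivalent norm $|x|=\sup_k\|x-P_kx\|_\infty$ satisfies $|x-P_kx|\le|x|$. Let $G\subset E^*$ be a countable $\mathbb Q$-linear space containing a dense subset of $Y_0$, a norming sequence, and the restrictions of the coordinate functionals of the basis. Let $Y$ be its norm closure.

Fix a compact linear operator $V:\ell_2\to E$ with dense range, and define an equivalent norm on $E$ by
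$$q(x)^2=\inf_{h\in\ell_2}\big(|x-Vh|^2+\|h\|_2^2\big).$$
We have $q(x+Vh)^2+q(x-Vh)^2\le2q(x)^2+2\|h\|_2^2$. It follows that $q$ is UG, as is $(g^2+t^2q^2)^{1/2}$ for every $g\in E^*$ and $t>0$.

Let $\{e_i\}$ be dense in $E$. Let $\Gamma_1,\Gamma_2,\dots$ list the nonempty finite subsets of $G$, each infinitely often. Set
$$p_j(x)=\sum_{g\in\Gamma_j}\sqrt{g(x)^2+t_j^2q(x)^2},\qquad \|x\|=q(x)+\sum_{j\ge1}\varepsilon_jp_j(x),\tag{2.1}$$
and write $N_j=q+\sum_{i<j}\varepsilon_ip_i$. The positive constants are chosen recursively, starting from $\varepsilon_0=1$. First choose $\varepsilon_j$ with
$$\varepsilon_j\sum_{g\in\Gamma_j}(1+q^*(g))\le2^{-j}\varepsilon_{j-1},$$
where $q^*$ is the dual norm of $q$. Then use Lemma 1.4 to choose $t_j$ such that $\sqrt{t_j}\le\varepsilon_j/j$ and
$$|N_j'(u)e_i-N_j'(v)e_i|\le\frac{\varepsilon_j}{j}\quad\text{if } i\le j,\ \ q(u),q(v)>\tfrac12,\ \ \mathrm{ex}_{N_j}(u,v)<\sqrt{t_j}.\tag{2.2}$$
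These choices give
$$\sum_{i>j}\varepsilon_ip_i\le2^{-j}\varepsilon_jq.\tag{2.3}$$
In particular $q\le\|\cdot\|\le2q$. The norm $\|\cdot\|$ is UG, because each $N_j$ is UG and the Lipschitz constants of the remainders tend to zero.

Let $\widetilde E$ be any ultrapower of $E$, containing $E$ as the constant families. Norms, functionals and Lipschitz mappings extend to $\widetilde E$ in the usual way, and (2.1)–(2.3) remain valid. Here we use that the extension of a UG norm is differentiable at each nonzero point in each direction $e\in E$, its derivative being the limit of the derivatives at the representatives.

Define a linear contraction $\pi:\widetilde E\to Y^*$ by $(\pi w)(g)=g(w)$. We write $\|\cdot\|_*$ for the norm of $Y^*$, and $g(\xi)$ for the value of $\xi\in Y^*$ at $g$. Since $Y$ is norming, $\pi$ identifies $E$ isomorphically with a norm-closed subspace of $Y^*$. Call $w\in\widetilde E$ *null* if $\pi w=0$. With $\kappa=1+\sum_j\varepsilon_jt_j\#\Gamma_j$, we have $\|w\|\ge\kappa q(w)$ for all $w$, with equality for null $w$.

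**Lemma 2.2.**

(a) *Let $w$ be null and $y\in E$. Each of the norms $N=q,\ p_j,\ N_j,\ \|\cdot\|$ satisfies $N(w+y)\ge N(w)$, and $N'(w)y=0$ if $w\ne0$. Moreover $\|w+y\|>\|w\|$ if $y\ne0$.*

(b) *If $u,v\in\widetilde E\setminus\{0\}$ and $\|u+v\|=\|u\|+\|v\|$, then $\pi u/\|u\|=\pi v/\|v\|$.*

*Proof.* (a) Since $P_kw=0$, we have $|w+y|\ge|w+y-P_ky|\to|w|$. Choose asymptotically minimizing $h$ in the definition of $q$ for the representatives of $w+y$. As $V$ is compact, the vectors $Vh$ converge along the ultrafilter to some $y'\in E$. Thus
$$q(w+y)\ge|w+y-y'|\ge|w|\ge q(w).$$
The other inequalities follow from (2.1), since $G$ separates the points of $E$. The derivatives vanish because $s\mapsto N(w+sy)$ is minimal at $0$.

(b) Equality holds in the triangle inequality for every summand of (2.1). Hence $g(u)/q(u)=g(v)/q(v)$ for all $g\in G$. By (2.1), also $\|u\|/q(u)=\|v\|/q(v)$. □

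Put $\psi(s)=\sqrt{1+s^2}-1$. Near a null vector, each functional of $G$ governs the norm at its own scales.

**Lemma 2.3.** *Fix $g\in G$, and let $j\to\infty$ through the indices with $\Gamma_j=\{g\}$. Let $w_j$ be null with $q(w_j)=1/t_j$. For each $x\in\widetilde E$ and each $i$,*
$$p_j(w_j+x)\to1+\psi(g(x)),\qquad\|w_j\pm e_i\|\le\|w_j\|+\varepsilon_j\big(\psi(g(e_i))+o(1)\big).$$

*Proof.* The first assertion follows from $t_jq(w_j+x)\to1$. For large $j$, (2.2) applies to $t_jw_j$ and $t_j(w_j\pm e_i)$, whose excess is $O(t_j)$. By convexity and Lemma 2.2(a),
$$N_j(w_j\pm e_i)-N_j(w_j)\le|N_j'(w_j\pm e_i)e_i|\le\varepsilon_j/j.$$
By (2.3), the terms of index greater than $j$ contribute $o(\varepsilon_j)$. □

**Lemma 2.4.** *Let $R:\widetilde E\to\widetilde E$ be nonexpansive. Suppose that $R$ fixes a point $k\in E\setminus\{0\}$ and every point of a line $\mathbb Rd$, where $d\ne0$ is null. Then $\pi Ry=y$ for all $y\in E$.*

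*Proof.* Assume $\|d\|=1$. Fix $y\in E$ and put $\gamma(\lambda)=R(y+\lambda d)$. By Lemma 2.2(a), $\|y+Ld\|-|L|\to0$ as $|L|\to\infty$. For $\lambda>\mu$ and $L\to+\infty$ we therefore have
$$\begin{aligned}2L&\le\|Ld-\gamma(\lambda)\|+\|\gamma(\lambda)-\gamma(\mu)\|+\|\gamma(\mu)+Ld\|\\&\le2L-(\lambda-\mu)+\|\gamma(\lambda)-\gamma(\mu)\|+o(1).\end{aligned}$$
Thus $\gamma$ is an isometry, and $\pi\gamma$ is affine by Lemma 2.2(b). Since $\|\gamma(\lambda)-\lambda d\|\le\|y\|$, the mapping $\pi\gamma$ is bounded, hence constant.

Let $\Gamma_j=\{g\}$ and $\lambda=\kappa/t_j$. The vectors $u=\gamma(\lambda)-\gamma(0)$ and $v=\gamma(0)-\gamma(-\lambda)$ are null, with $q(u)=q(v)=1/t_j$ and $q(u+v)=2/t_j$. For $x=R(y+e_i)-Ry$, nonexpansiveness gives
$$\varepsilon_j\,\mathrm{ex}_{p_j}(u-x,v+x)\le\|u-x\|+\|v+x\|-2\lambda\le\|\lambda d-e_i\|+\|\lambda d+e_i\|-2\lambda.$$
Divide by $\varepsilon_j$ and apply Lemma 2.3 to get $|g(x)|\le|g(e_i)|$. By density,
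$$|g(Ry-Ry')|\le|g(y-y')|\qquad(g\in Y,\ y,y'\in E).$$
Hence $\pi Ry-\pi Ry'$ is a multiple of $y-y'$. Taking $y'=0$ and $y'=k$ shows that $\pi Ry=y$ for $y\notin\mathbb Rk$. The remaining $y$ are covered by continuity. □

*Proof of Theorem 2.1.* Lemma 2.2(b) shows that the norm of $E$ is strictly convex. Lemma 2.2(a), applied along all free ultrafilters on $\mathbb N$, gives (i).

To prove (ii), translate so that $T0=0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, let $\widetilde E=E_{\mathcal U}$, and put
$$C=\{c\in\widetilde E:Tc=c\},\qquad Z=\pi(C)\subset Y^*.$$
Bounded sequences in $Y^*$ have weak* convergent subsequences, so it suffices to show that $Z\subset\mathrm{Fix}(T)$. If $c\in C$ and $\pi c=y\in E$, then $c-y$ is null and $\|c-Ty\|\le\|c-y\|$. By Lemma 2.2(a), $Ty=y$. Thus
$$Z\cap E=\mathrm{Fix}(T),\tag{2.4}$$
and we must prove that $Z\subset E$.

We shall use the following mappings. Given finitely many points of $C$, let $\theta_n$ be $1/n$ plus the largest of the numbers $\|x_n-Tx_n\|$ for their representatives $(x_n)$. Put $\lambda_n=\theta_n^{-1/2}$ and $R(w_n)=(J^{I-T}_{\lambda_n}w_n)$. We have
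$$\|(I-T)J^{I-T}_\lambda x\|\le2\|x\|/\lambda,\qquad\|J^{I-T}_\lambda x-x\|\le\lambda\|x-Tx\|.$$
So $R$ is a nonexpansive mapping of $\widetilde E$ into $C$. It fixes the given points, and also every point represented by a sequence in $\mathrm{Fix}(T)$.

Let $c,c'\in C$ and $0\le a\le1$, and take such an $R$ fixing $c$ and $c'$. By the triangle inequality and Lemma 2.2(b), the point $b=R((1-a)c+ac')\in C$ satisfies
$$\|b-c\|=a\|c-c'\|,\qquad\pi b=(1-a)\pi c+a\pi c'.\tag{2.5}$$
In particular $Z$ is convex. Let $\{g_i\}\subset G$ be an algebraic basis of the real span of $G$.

**Step 1.** *There is $M\in\mathbb N$ such that*
$$\|c\|\le M\Big(1+\max_{i\le M}|g_i(c)|\Big)\qquad(c\in C).\tag{2.6}$$

Suppose not, and fix $L>0$. For each $M>L$, apply (2.5) to $0$ and a point violating (2.6). This gives $b_M\in C$ with $\|b_M\|=L$ and $|g_i(b_M)|\le L/M$ for $i\le M$. A diagonal choice of representatives gives a null point of $C$ of norm $L$.

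We may therefore take $w_j\in C$ in Lemma 2.3. By Lemma 2.2(a),
$$\varepsilon_j\big(p_j(w_j-Te_i)-1\big)\le\|w_j-Te_i\|-\|w_j\|\le\|w_j-e_i\|-\|w_j\|.$$
Lemma 2.3 and density now give $|g(Ty)|\le|g(y)|$ for all $g\in Y$ and $y\in E$. So $Ty=\lambda(y)y$ with $|\lambda(y)|\le1$, and the same holds on $\widetilde E$.

Given $y\in E$, choose a null $c\in C$ with $\|c\|>6\|y\|$. Put $w=y+c/2$, so that $\|w-c\|>2\|y\|$, and write $Tw=\lambda w$. Then
$$\begin{aligned}\|w-c\|\ge\|\lambda w-c\|&=\|(2-\lambda)(w-c)-2(1-\lambda)y\|\\&\ge\|w-c\|+(1-\lambda)\big(\|w-c\|-2\|y\|\big).\end{aligned}$$
Hence $\lambda=1$ and $w\in C$. By (2.4), $Ty=y$. This contradicts $T\ne I$ and proves (2.6).

By (2.6), a bounded sequence in $Z$ has bounded preimages in $C$. Another diagonal choice shows that its weak* cluster points lie in $Z$. By the Krein–Šmulian theorem, $Z$ is weak* closed.

**Step 2.** *If $\xi\in Z\setminus E$ and $h\ne0$ belongs to the real span of $G$, then $h(\xi)<\sup_Zh$.*

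There is a bounded sequence with $x_n-Tx_n\to0$ and $x_n\to\xi$ weak*. It has no norm convergent subsequence, so we may take it separated. The sequences $(x_n)$ and $(x_{n+1})$ give distinct points $c,c'\in C$ with $\pi c=\pi c'=\xi$. Replacing $T$ by $sT(\cdot/s)$ for a suitable $s>0$, we may assume that $q(c-c')=2$.

We claim that there is a finite linearly independent set $\Gamma\subset G$ such that
$$h=\sum_{g\in\Gamma}h_gg,\qquad\sum_{g\in\Gamma}h_g>0,\qquad g(\xi)<0\quad(g\in\Gamma).\tag{2.7}$$
Let $W$ be a space spanned by finitely many elements of $G$, with $h\in W$, $\dim W\ge2$ and $\xi|_W\ne0$. Choose a linear form $\ell$ on $W$, not a multiple of $\xi|_W$, with $\ell(h)>0$. The set $\{g\in W:\ell(g)=1,\ g(\xi)<0\}$ contains a basis of $W$, and this basis satisfies (2.7). The conditions are open and $G\cap W$ is dense in $W$, so the claim follows.

Fix $\Lambda>0$, and let $j\to\infty$ through the indices with $\Gamma_j=\Gamma$. By (2.5), applied to $c$ and $0$, there is $b\in C$ with $\|b-c\|=O(t_j)$ and $\pi b=(1-\Lambda t_j)\xi$. The function
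$$\Psi(z)=2\|z-c'\|^2+\|z-c\|^2+\|z-b\|^2$$
attains its minimum on $\widetilde E$, as one sees by choosing approximate minimizers in each coordinate. Applying a mapping $R$ that fixes $c,c',b$, we obtain a minimizer $z\in C$. We show that $h(z)>h(\xi)$ for suitable $\Lambda$ and $j$.

Put $u=z-c'$, $v=c-z$ and $w=b-z$. Comparison with $(c+c')/2$ gives $\|u\|^2+\|v\|^2\le2\kappa^2+O(t_j)$, while $\|u+v\|=2\kappa$. Hence $\|u\|$, $\|v\|$ and $\|w\|$ all equal $\kappa+O(\sqrt{t_j})$, and
$$\mathrm{ex}_{\|\cdot\|}(u,v)=O(t_j),\qquad\mathrm{ex}_{\|\cdot\|}(u,w)=O(t_j).$$
The excesses for $q$ and $N_j$ are no larger. In particular $q(u)+q(v)\to2$. Since $q\le\|\cdot\|/\kappa$, each of $q(u),q(v),q(w)$ tends to $1$.

Let $D(x)$ denote the derivative of $\|\cdot\|$ at $x$. The derivative of $\Psi$ at $z$ in the direction $e_i$ vanishes, so
$$\big(2D(u)-D(v)-D(w)\big)e_i=O(\sqrt{t_j})=o(\varepsilon_j).$$
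The contribution of $N_j$ to the left side is $o(\varepsilon_j)$ by (2.2). So is that of the terms of index greater than $j$, by (2.3). Therefore
$$\big(2p_j'(u)-p_j'(v)-p_j'(w)\big)e_i\to0\qquad\text{for every }i.\tag{2.8}$$
With $\chi(s)=s/\sqrt{1+s^2}$, we have
$$p_j'(x)e_i=\sum_{g\in\Gamma}\chi\Big(\frac{g(x)}{t_jq(x)}\Big)g(e_i)+O(t_j).$$
Put $s_g=(g(z)-g(\xi))/t_j$ and $k_g=-\Lambda g(\xi)>0$. The values of $g/t_j$ at $u,v,w$ are $s_g$, $-s_g$ and $k_g-s_g$. Also $|\chi(\lambda s)-\chi(s)|\le|\log\lambda|$ for all $s$ and all $\lambda>0$. Since $\Gamma$ is linearly independent and $\{e_i\}$ is dense, (2.8) yields
$$3\chi(s_g)-\chi(k_g-s_g)\to0\qquad(g\in\Gamma).$$
For $k>0$, the function $s\mapsto3\chi(s)-\chi(k-s)$ is strictly increasing. Its zero $\tau(k)$ lies in $(0,8^{-1/2})$ and tends to $8^{-1/2}$ as $k\to\infty$. Consequently
$$\frac{h(z)-h(\xi)}{t_j}\to\sum_{g\in\Gamma}h_g\tau(k_g).$$
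By (2.7), this limit is positive when $\Lambda$ is large. This proves Step 2.

**Step 3.** *Every $\xi\in Z\setminus E$ is the weak\* limit of a bounded sequence in $\mathrm{Fix}(T)$.*

Let $m\ge M$. By Step 1, the set $\{\zeta\in Z:g_i(\zeta)=g_i(\xi),\ i\le m\}$ is weak* compact, with a norm bound independent of $m$. Let $y_m$ maximize $g_{m+1}$ on it. Under $(g_1,\dots,g_{m+1})$, the point $y_m$ is mapped to a boundary point of the convex image of $Z$ in $\mathbb R^{m+1}$. So some nonzero combination of $g_1,\dots,g_{m+1}$ attains its maximum over $Z$ at $y_m$. By Step 2 and (2.4), $y_m\in\mathrm{Fix}(T)$. Clearly $y_m\to\xi$ weak*.

**Step 4.** *For $\xi\in Z\setminus E$ and $e\in E$ there are $\xi_m\in Z$ such that*
$$m\|\xi_m-\xi\|_*\le\|e\|+\|\xi\|_*,\qquad\lim_{\mathcal U}m\,g(\xi_m-\xi)=g(e)-g(\xi)\quad(g\in Y).\tag{2.9}$$

Pass to a separated subsequence of the sequence $\{y_n\}$ from Step 3. Let $z,d\in\widetilde E$ be represented by $(y_n+y_{n+1})/2$ and $(y_n-y_{n+1})/2$. Then $\pi z=\xi$, and $d\ne0$ is null. Choose $k\in\mathrm{Fix}(T)\setminus\{0\}$, put $z_m=(1-1/m)z$, and take any of the mappings $R$ above.

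The set $\mathrm{Fix}(T)$ is convex, because $E$ is strictly convex. Hence $R$ fixes $z_m$ and $z_m+k/m$, and it fixes $z_m+\lambda d/m$ whenever $|\lambda|\le m-1$. Define
$$\widehat R(x_m)=\Big(m\big(R(z_m+x_m/m)-z_m\big)\Big)$$
on the ultrapower $(\widetilde E)_{\mathcal U}=E_{\mathcal U\otimes\mathcal U}$ of $E$. This mapping is nonexpansive and fixes $k$ and $\mathbb Rd$. By Lemma 2.4, $\pi\widehat Re=e$. Thus $\xi_m=\pi R(z_m+e/m)$ satisfies (2.9).

**Step 5.** *We have $Z\subset E$.*

Suppose that $\xi_0\in Z\setminus E$, and let $\rho>0$ be its distance from $E$ in $Y^*$. We claim that $Z$ contains the open ball of radius $\rho/2$ about $\xi_0$. If not, weak* separation gives $g\in Y$ with $\|g\|=1$ and $\sup_Zg<g(\xi_0)+\rho/2$. The weak* upper semicontinuous function
$$\zeta\mapsto g(\zeta)-\tfrac12\|\zeta-\xi_0\|_*$$
then attains its maximum on $Z$ at a point $\xi$ with $\|\xi-\xi_0\|_*<\rho$. In particular $\xi\notin E$. Maximality and (2.9) give
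$$g(e)-g(\xi)\le\tfrac12\big(\|e\|+\|\xi\|_*\big)\qquad(e\in E).$$
This forces $\|g\|\le1/2$, and the claim follows.

All points of $\xi_0+E$ have the same distance $\rho$ from $E$. Repeated use of the claim gives $\xi_0+E\subset Z$. This contradicts (2.6), since $g_1,\dots,g_M$ have a nontrivial common kernel in $E$. The proof is complete. □

We can now treat the composite algorithm.

**Theorem 2.5.** *Let $E$ be separable and carry the norm of Theorem 2.1. Let $B$ be $m$-accretive, let $T:E\to E$ be nonexpansive, and let $A:E\to E$ be such that $I-\rho A$ is nonexpansive for some $\rho>0$. Assume that $\Omega=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)\ne\emptyset$. Let $\{\alpha_n\}$ lie in a compact subset of $(0,1)$ and $\{r_n\}$ in a compact subset of $(0,\rho)$, with $r_{n+1}-r_n\to0$. Then every sequence generated by (1.1) $\sigma$-converges to a point of $\Omega$. If $E^*$ is separable and $Y_0=E^*$, it converges weakly.*

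*Proof.* For $0<s<\rho$, the mapping $F_s=J^B_s(I-sA)$ is nonexpansive, and its fixed point set is $(A+B)^{-1}(0)$. We first show that $\mathrm{Fix}(TF_s)=\Omega$. Let $x=TF_sx$, $y=F_sx$ and $p\in\Omega$. Then
$$\|x-p\|\le\|y-p\|\le\|(I-sA)x-(I-sA)p\|\le\|x-p\|.$$
Since $I-sA$ is a proper convex combination of $I$ and $I-\rho A$, strict convexity gives $Ax=Ap$. Now $(x-y)/s-Ap\in By$ and $-Ap\in Bp$, so accretivity gives $\|y-p\|\le\|(x+y)/2-p\|$. Strict convexity yields $x=y$, and therefore $x\in\Omega$.

For any $x$, the point $y=F_sx$ satisfies $y=J^B_{s'}\big(y+\frac{s'}s(x-y)-s'Ax\big)$. Hence
$$\|F_sx-F_{s'}x\|\le|1-s'/s|\,\|x-F_sx\|.\tag{2.10}$$
For each $p\in\Omega$ the sequence $\|x_n-p\|$ is nonincreasing, so $\{x_n\}$ is bounded. By (2.10) and Lemma 1.1, $\|x_n-TF_{r_n}x_n\|\to0$.

If $\Omega=E$, the sequence is constant. Otherwise $TF_s\ne I$ for all $s$. Any subsequence has a further subsequence along which $r_n\to s\in(0,\rho)$, and then $x_n-TF_sx_n\to0$ along it. By Theorem 2.1(ii), a further subsequence $\sigma$-converges to a point of $\Omega$. If $p\ne p'$ were two such limits, Theorem 2.1(i) would give
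$$\lim\|x_n-p\|<\lim\|x_n-p'\|<\lim\|x_n-p\|.$$
So the limit is unique, and the whole sequence converges to it. □

In a space containing $\ell_1$, no choice of norm allows $\sigma$ to be replaced by the weak topology.

**Theorem 2.6.** *Let $E$ be any real Banach space containing an isomorphic copy of $\ell_1$, and let $0\le\bar\alpha<1$. There are a nonexpansive $T:E\to E$ with $T0=0$, a point $x_0\in E$ and $f\in E^*$ with the following property. If $S=T$ or $S=J_1^{I-T}$, and*
$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)Sx_k,\qquad\alpha_k\in[0,\bar\alpha],$$
*then $\{f(x_k)\}$ diverges.*

*Proof.* Starting from $c_1=1$, choose positive integers $m_n$ and positive numbers $c_{n+1}<c_n$ such that
$$\big(1-(1-\bar\alpha)c_n/2\big)^{m_n}\le2^{-n-4},\qquad3m_nc_{n+1}\le2^{-n-3}.$$
Take $\{u_n\}$ from Lemma 1.2 with $\eta_k=c_{k+2}/2$. Let $\{\mathbf 1_n\}$ be the unit vectors of $\ell_1$. Define linear contractions $U:\ell_1\to E$ and $K,L:\ell_1\to\ell_1$ by
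$$U\mathbf 1_n=u_n,\qquad K\mathbf 1_n=(1-c_n)\mathbf 1_n+c_n\mathbf 1_{n+1},\qquad L\mathbf 1_n=(1-c_{n+1})\mathbf 1_n.$$
Let $\Sigma$ consist of $0$ and the segments $[\mathbf 1_n,\mathbf 1_{n+1}]$, $n\ge1$. Suppose that $a$ lies on the $k$th segment, and that $b$ is $0$ or lies on the $k$th or a later segment. The positive part of $a-b$ is supported in $\{k,k+1\}$ and carries at least half of the norm of $a-b$. Therefore
$$\|La-Lb\|_1\le(1-c_{k+2}/2)\|a-b\|_1\le\|Ua-Ub\|.$$
By Lemma 1.5, the mapping $Ua\mapsto La$, $a\in\Sigma$, extends to a nonexpansive $\Theta:E\to F\subset\ell_1$. Put $T=UK\Theta$. This mapping is nonexpansive and fixes $0$.

Write $v_n(s)=su_n+(1-s)u_{n+1}$ for $0\le s\le1$. By construction,
$$\|Tv_n(s)-v_n((1-c_n)s)\|\le3c_{n+1}.$$
Applying this at $s/(1+c_n)$ and using the nonexpansiveness of the resolvent, we also get
$$\big\|J_1^{I-T}v_n(s)-v_n\big(s/(1+c_n)\big)\big\|\le3c_{n+1}.$$
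In both cases, one step of the iteration is a nonexpansive mapping that sends $v_n(s)$ to within $3c_{n+1}$ of some $v_n(s')$ with $0\le s'\le(1-(1-\bar\alpha)c_n/2)s$. Hence any $m_n$ consecutive steps send $u_n$ to within $2^{-n-2}$ of $u_{n+1}$.

Take $x_0=u_1$ and $k_n=m_1+\dots+m_{n-1}$. Adding the errors gives $\|x_{k_n}-u_n\|\le1/4$ for all $n$. By Lemma 1.2 and the Hahn–Banach theorem, there is $f\in E^*$ with $\|f\|\le2$ and $f(u_n)=(-1)^n$. Then $(-1)^nf(x_{k_n})\ge1/2$ for all $n$. □

## 3. Applications

We first combine Theorems 2.5 and 2.6.

**Theorem 3.1.** *Let $E$ be a separable real Banach lattice, or a closed subspace of a real Banach space with an unconditional basis. The following are equivalent.*

(a) *Under some equivalent norm, (1.1) converges weakly to a solution for all operators and parameters as in Theorem 2.5.*

(b) *Under some equivalent norm, the iterates of $(I+T)/2$ converge weakly from every starting point, for every nonexpansive $T:E\to E$ with a fixed point.*

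(c) *$E$ contains no isomorphic copy of $\ell_1$.*

*Proof.* Taking $A=B=0$ shows that (a) implies (b). Theorem 2.6, applied to the renormed space, shows that (b) implies (c). For the spaces considered, (c) implies that $E^*$ is separable. This follows from Lotz's theorem for lattices (see [7, p. 95]) and from [4] in the other case. Theorem 2.5 then gives (a). □

For example, (a) holds for $c_0$, for $C(K)$ with $K$ countable and compact, for James's space and for the space of compact operators on $\ell_2$, since all of these have separable duals. It fails for $\ell_1$, $L_1[0,1]$, $C[0,1]$ and the trace class.

Next we consider methods with an anchor point. For these, $\ell_1$ is no obstruction, and the conclusion of Reich's theorem [19] holds in every separable space after renorming.

**Theorem 3.2.** *Let $E$ be a separable real Banach space with the norm of Theorem 2.1, and let $B$ be $m$-accretive with $B^{-1}(0)\ne\emptyset$. For every $x\in E$, the path $J^B_\lambda x$ converges strongly as $\lambda\to\infty$. Its limit is the unique $p\in B^{-1}(0)$ such that*
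$$\langle x-p,\mathfrak J(p-p')\rangle\ge0\qquad(p'\in B^{-1}(0)).\tag{3.1}$$

*Proof.* Put $T=J_1^B$ and $x_\lambda=J^B_\lambda x$. If $T=I$, then $B=0$ and there is nothing to prove. So assume $T\ne I$. The path is bounded, and $(x-x_\lambda)/\lambda\in Bx_\lambda$. Hence $\|x_\lambda-Tx_\lambda\|\le\|x-x_\lambda\|/\lambda\to0$, and
$$\langle x-x_\lambda,\mathfrak J(x_\lambda-p')\rangle\ge0\qquad(p'\in B^{-1}(0)).\tag{3.2}$$
By Theorem 2.1(ii), every sequence $\lambda_n\to\infty$ has a subsequence along which $x_\lambda$ $\sigma$-converges to some $p\in B^{-1}(0)$. Along it, (3.2) and Theorem 2.1(i) give
$$\|x_\lambda-p\|^2\le\langle x-p,\mathfrak J(x_\lambda-p)\rangle\to0.$$
Since $\mathfrak J$ is norm-to-weak* continuous, (3.2) implies (3.1). If $p$ and $p'$ both satisfy (3.1), adding the two inequalities gives $\|p-p'\|^2\le0$. So the whole path converges. □

**Corollary 3.3.** *Let $E,A,B,T,\rho,\Omega$ be as in Theorem 2.5, with no assumption on $E^*$. Let $0<r<\rho$, let $u,x_0\in E$, and let $\{\beta_n\}$ be as in Lemma 1.3. Then*
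$$x_{n+1}=\beta_nu+(1-\beta_n)T(I+rB)^{-1}(x_n-rAx_n)$$
*converges strongly to a point of $\Omega$.*

*Proof.* The mapping $S=TF_r$ is nonexpansive, and $\mathrm{Fix}(S)=\Omega$ by the proof of Theorem 2.5. The path in Lemma 1.3 is $z_t=J^{I-S}_{(1-t)/t}u$, which converges strongly to a point of $\Omega$ by Theorem 3.2. Since the norm is UG, Lemma 1.3 applies. □

## References

[1] A. G. Aksoy, M. A. Khamsi, *Nonstandard Methods in Fixed Point Theory*, Springer, New York, 1990.

[2] N. Aronszajn, P. Panitchpakdi, *Extension of uniformly continuous transformations and hyperconvex metric spaces*, Pacific J. Math., **6** (1956), 405–439.

[3] B. Beauzamy, B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal., **24** (1977), 107–139.

[4] C. Bessaga, A. Pełczyński, *A generalization of results of R. C. James concerning absolute bases in Banach spaces*, Studia Math., **17** (1958), 165–174.

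[5] R. E. Bruck, Jr., *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[6] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[7] J. Diestel, J. J. Uhl, Jr., *Vector Measures*, Amer. Math. Soc., Providence, 1977.

[8] P. N. Dowling, W. B. Johnson, C. J. Lennard, B. Turett, *The optimality of James's distortion theorems*, Proc. Amer. Math. Soc., **125** (1997), 167–174.

[9] D. van Dulst, *Equivalent norms and the fixed point property for nonexpansive mappings*, J. London Math. Soc. (2), **25** (1982), 139–144.

[10] V. P. Fonf, M. Lin, P. Wojtaszczyk, *A non-reflexive Banach space with all contractions mean ergodic*, Israel J. Math., **179** (2010), 479–491.

[11] J. García Falset, W. Kaczor, T. Kuczumow, S. Reich, *Weak convergence theorems for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal., **43** (2001), 377–401.

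[12] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[13] P.-K. Lin, *There is an equivalent norm on $\ell_1$ that has the fixed point property*, Nonlinear Anal., **68** (2008), 2303–2308.

[14] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), Article ID 109236.

[15] B. Miesch, *Gluing hyperconvex metric spaces*, Anal. Geom. Metr. Spaces, **3** (2015), 102–110.

[16] E. Odell, Th. Schlumprecht, *Asymptotic properties of Banach spaces under renormings*, J. Amer. Math. Soc., **11** (1998), 175–188.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[18] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., **67** (1979), 274–276.

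[19] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[20] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[21] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

[22] H. Zhao, *A composite iterative algorithm for accretive and nonexpansive operators*, J. Nonlinear Sci. Appl., **10** (2017), 2957–2965.

[23] *A renorming of $c_0$ with the fixed point property*, preprint, arXiv:2612.25339 (2026).

[24] *An equivalent norm on $\ell_2$ without monotone basic sequences*, preprint, arXiv:2612.19556 (2026).
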